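\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\oR}{\overline{\mathbb R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}

\begin{document}

\begin{center}
{\bf Polyhedral Separation and Duality in Infinite Dimensions\\ via an Elementary Induction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} This paper gives a short proof of the separation theorem of Rockafellar and Ng--Song: if a convex set has nonempty quasi-relative interior, then a nonempty polyhedron misses that interior exactly when some closed hyperplane separates the two sets without containing the convex one. The proof is an induction on the number of inequalities defining the polyhedron, and each multiplier is a supremum of ratios. It uses no other separation theorem, no Farkas lemma, no structure theory of polyhedra, and no quotient spaces, and it works in every real topological vector space. We then recover the normal cone intersection rule and the Fenchel duality theorem of Cuong, Mordukhovich, Nam, and Sandine.

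\smallskip
\noindent{\bf Key words.} convex separation, polyhedron, quasi-relative interior, normal cone, Fenchel duality}

\section{Introduction}

Polyhedral data need weaker qualification conditions than general convex data. The geometric reason is a theorem of Rockafellar \cite[Theorem~20.2]{r}: a nonempty polyhedron $P\subset\R^n$ misses the relative interior of a nonempty convex set $\Omega$ if and only if the two sets are separated by a hyperplane not containing $\Omega$. Ng and Song \cite[Theorem~3.1]{ns} carried this over to locally convex spaces by means of the \emph{quasi-relative interior} of Borwein and Lewis \cite{bl}. Cuong, Mordukhovich, Nam, and Sandine \cite[Theorems~3.1 and~3.5]{cmns} gave detailed proofs of both statements. The infinite-dimensional one is the central theorem of their paper, and they derive their calculus and duality results from it.

The existing proofs have two stages. In $\R^n$ one first separates $\Omega$ properly from the part of $P$ lying in the affine hull of $\Omega$. The hyperplane is then corrected by forming the sum of a polyhedral cone and a subspace and writing this sum as a finite intersection of half-spaces. Degenerate cases call for strict separation of two polyhedra. See \cite{r}, \cite[Proposition~1.5.7]{be}, and \cite{cmns}. The second stage passes to a finite-dimensional quotient, identifies its dual, and uses the formula $\pi(\qri(\Omega))=\ri(\pi(\Omega))$ for the quotient map $\pi$. One may therefore ask: \emph{How much of this machinery does the theorem require?}

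We show that none of it is required. We cut the convex set by the boundary hyperplane of the last inequality, separate on the slice by induction, and add a suitable multiple of that inequality. The addition changes nothing on the slice, so the separation stays proper. Besides the definitions, the argument uses only the least upper bound property of $\R$.

The statements below are known, at least in locally convex spaces, and our contribution is the proof. Its devices also have precedents. The choice of a number between two families of ratios is the classical one-dimensional step in the proof of the Hahn--Banach theorem; see \cite[Theorem~3.2]{ru}. Induction on the number of inequalities with reduction to a hyperplane occurs in the algebraic proofs of the Farkas lemma by Gale \cite{g} and Bartl \cite{ba}. An inductive construction of multipliers for convex systems appears in Tuy's treatment of the Farkas--Minkowski theorem \cite[Chapter~2]{t}. What makes the present argument short is the induction hypothesis. It covers \emph{every} nonempty convex set and includes strict positivity at one point, so no interiority condition has to be checked on the slices.

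Section~2 fixes the notation and verifies two basic properties of quasi-relative interiors. Section~3 proves the separation theorem. Section~4, which is not needed for that proof, derives Fenchel duality and the associated calculus rules.

\section{Preliminaries}

Throughout, $X$ and $Y$ are real topological vector spaces, not necessarily locally convex, with topological duals $X^*$ and $Y^*$. An \emph{affine function} is a linear functional plus a constant. A set $P\subset X$ is a \emph{polyhedron} if
\begin{equation}\label{poly}
P=\{x\in X\mid a_i(x)\le0,\ i=1,\ldots,m\}
\end{equation}
for some continuous affine functions $a_1,\ldots,a_m$ with $m\ge1$.

Nonempty sets $P,\Omega\subset X$ are \emph{separated by a closed hyperplane not containing} $\Omega$ if there is a continuous affine function $h$ with
\begin{equation}\label{sep}
h\le0\ \text{ on }P,\qquad h\ge0\ \text{ on }\Omega,\qquad h(w)>0\ \text{ for some }w\in\Omega.
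\end{equation}
Such an $h$ is nonconstant, so its zero set is indeed a closed hyperplane. The separation is automatically \emph{proper}, since $h(x)<h(w)$ for $x\in P$.

Write $\cone(S):=\{ts\mid t\ge0,\ s\in S\}$. For a convex set $\Omega\subset X$, put
\[
\qri(\Omega):=\big\{x\in\Omega\ \big|\ \overline{\cone(\Omega-x)}\text{ is a linear subspace}\big\}.
\]
The following two facts are standard (see \cite{bl}) and come straight from this definition.

\begin{Proposition}\label{qri}
Let $\Omega\subset X$ be convex, and let $\ox\in\qri(\Omega)$.
\begin{enumerate}
\item[\rm(a)] If $y\in\Omega$ and $0\le t<1$, then $(1-t)\ox+ty\in\qri(\Omega)$. In particular, $\qri(\Omega)$ is convex and dense in $\Omega$.
\item[\rm(b)] If a continuous affine function $h$ satisfies $h\ge0$ on $\Omega$ and $h(\ox)\le0$, then $h=0$ on $\Omega$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Let $L$ be the closed subspace $\overline{\cone(\Omega-\ox)}$.

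(a) Put $z:=(1-t)\ox+ty\in\Omega$. For each $w\in\Omega$ we have
\[
(1-t)(w-\ox)=\big((1-t)w+ty\big)-z\in\Omega-z
\]
and $w-z=(w-\ox)-(z-\ox)\in L$. Hence $\cone(\Omega-\ox)\subset\cone(\Omega-z)\subset L$, and so $\overline{\cone(\Omega-z)}=L$.

(b) We have $h(\ox)=0$, so the linear part of $h$ is nonnegative on $\Omega-\ox$ and therefore on $L$. As $L=-L$, it vanishes on $L$. Thus $h=0$ on $\Omega$.
\end{proof}

\section{Polyhedral Separation by Induction}

We begin with a lemma that involves no topology.

\begin{Lemma}[affine inequalities on a convex set]\label{key}
Let $C$ be a nonempty convex subset of a real vector space, and let $a_1,\ldots,a_m$ be affine functions such that the system
\[
a_1(x)\le0,\ \ldots,\ a_m(x)\le0
\]
has no solution in $C$. Then there are $\lambda_1,\ldots,\lambda_m\ge0$ such that $h:=\sum_{i=1}^m\lambda_ia_i$ is nonnegative on $C$ and positive at some point of $C$.
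\end{Lemma}

\begin{proof}
We use induction on $m$, for all sets $C$ at once. If $m=1$, take $h:=a_1$. Let $m>1$ and write $a:=a_m$.

We may assume that some $u\in C$ satisfies the first $m-1$ inequalities, since otherwise the induction hypothesis gives the result with $\lambda_m=0$. Then $a(u)>0$. We may also assume that $a(v)<0$ for some $v\in C$, since otherwise $h:=a$ works.

Consider the convex set $C_0:=\{z\in C\mid a(z)=0\}$. Whenever $x,y\in C$ and $a(x)>0>a(y)$, it contains the convex combination
\begin{equation}\label{cross}
z:=\frac{a(x)\,y-a(y)\,x}{a(x)-a(y)}.
\end{equation}
Taking $x=u$ and $y=v$ shows that $C_0\ne\emptyset$. The first $m-1$ inequalities have no common solution in $C_0$, because the last one holds there. By induction, some $h_0:=\sum_{i<m}\lambda_ia_i$ with $\lambda_i\ge0$ is nonnegative on $C_0$ and positive at a point $w\in C_0$.

At the point \eqref{cross}, the inequality $h_0(z)\ge0$ reads $a(x)h_0(y)-a(y)h_0(x)\ge0$. Dividing by $-a(x)a(y)>0$ gives
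\begin{equation}\label{ratios}
-\frac{h_0(x)}{a(x)}\le-\frac{h_0(y)}{a(y)}\quad\text{for all }x,y\in C\text{ with }a(x)>0>a(y).
\end{equation}
Define
\[
\lambda_m:=\sup\Big\{-\frac{h_0(x)}{a(x)}\ \Big|\ x\in C,\ a(x)>0\Big\}.
\]
This number is finite by \eqref{ratios} with $y=v$. It is nonnegative because $h_0(u)\le0<a(u)$. Put $h:=h_0+\lambda_ma$. On $C$ we have $h\ge0$ where $a>0$ by the definition of $\lambda_m$, where $a<0$ by \eqref{ratios}, and where $a=0$ because $h=h_0$ on $C_0$. Finally, $h(w)=h_0(w)>0$.
\end{proof}

The main theorem now follows. For locally convex $X$ it is \cite[Theorem~3.5]{cmns}, due to Ng and Song \cite{ns}.

\begin{Theorem}[polyhedral separation]\label{main}
Let $P\subset X$ be a nonempty polyhedron, and let $\Omega\subset X$ be a convex set with $\qri(\Omega)\ne\emptyset$. Then $P\cap\qri(\Omega)=\emptyset$ if and only if $P$ and $\Omega$ are properly separated by a closed hyperplane not containing $\Omega$.
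\end{Theorem}

\begin{proof}
Suppose that $h$ satisfies \eqref{sep}. A point of $P\cap\qri(\Omega)$ would force $h=0$ on $\Omega$ by Proposition~\ref{qri}(b), so there is no such point.

Conversely, let $P\cap\qri(\Omega)=\emptyset$ with $P$ as in \eqref{poly}. By Proposition~\ref{qri}(a), the set $C:=\qri(\Omega)$ is convex and dense in $\Omega$. Lemma~\ref{key} gives $h=\sum_i\lambda_ia_i$ with $\lambda_i\ge0$ that is nonnegative on $C$ and positive at some point of $C\subset\Omega$. Then $h\ge0$ on $\Omega$ by continuity, and $h\le0$ on $P$ because all $\lambda_i\ge0$. This is \eqref{sep}.
\end{proof}

Rockafellar's theorem, on which the earlier proofs rest, comes out of the same argument. Here $\ri(\Omega)$ is the interior of $\Omega$ relative to its affine hull.

\begin{Corollary}[Rockafellar's theorem]\label{rock}
Let $P,\Omega\subset\R^n$ be nonempty convex sets with $P$ a polyhedron. Then $P\cap\ri(\Omega)=\emptyset$ if and only if $P$ and $\Omega$ are properly separated by a hyperplane not containing $\Omega$.
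\end{Corollary}

\begin{proof}
The preceding proof uses only that $\qri(\Omega)$ is a nonempty subset of $\Omega$ with properties (a) and (b) of Proposition~\ref{qri}. The set $\ri(\Omega)$ is nonempty and has property (a) by the elementary results \cite[Theorems~6.1 and~6.2]{r}. To check (b), take $\ox\in\ri(\Omega)$ and $y\in\Omega$. For small $\varepsilon>0$ we have $\ox+\varepsilon(\ox-y)\in\Omega$. Hence $0\le(1+\varepsilon)h(\ox)-\varepsilon h(y)\le-\varepsilon h(y)$, and so $h(y)=0$.
\end{proof}

\begin{Remark}
The statement of Lemma~\ref{key} is an algebraic form of Rockafellar's theorem. It could be deduced from that theorem by separating the image of $C$ under $(a_1,\ldots,a_m)$ from the nonpositive orthant of $\R^m$. The direct proof above lets us argue in the opposite direction.
\end{Remark}

\section{Duality and Calculus under Polyhedrality}

One more application of Lemma~\ref{key} gives the duality theorem \cite[Theorem~6.7]{cmns}, and the intersection rules follow from it. For $f\colon X\to\oR:=(-\infty,\infty]$ we use the usual domain $\dom(f)$, epigraph $\epi(f)$, and conjugate $f^*(x^*):=\sup_x\{\la x^*,x\ra-f(x)\}$. The function is \emph{polyhedral} if $\epi(f)$ is a polyhedron. For $\ox\in\dom(f)$ and $x^*\in X^*$ we have
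\begin{equation}\label{young}
f(\ox)+f^*(x^*)-\la x^*,\ox\ra\ge0,
\end{equation}
and the subdifferential $\partial f(\ox)$ consists of those $x^*$ for which equality holds.

\begin{Theorem}[Fenchel duality]\label{dual}
Let $f\colon X\to\oR$ be convex, $g\colon Y\to\oR$ polyhedral, and $A\colon X\to Y$ continuous and linear. Assume that $A\hat x\in\dom(g)$ for some $\hat x\in\qri(\dom(f))$. Then
\[
\inf_{x\in X}\big\{f(x)+g(Ax)\big\}=\max_{y^*\in Y^*}\big\{-f^*(A^*y^*)-g^*(-y^*)\big\}.
\]
\end{Theorem}

\begin{proof}
Let $p<\infty$ denote the infimum. By \eqref{young}, every value of the dual objective is at most $p$. We may thus assume that $p\in\R$, and it suffices to find $y^*$ with dual value at least $p$.

By Proposition~\ref{qri}(a), the nonempty set
\[
C:=\{(x,r)\in X\times\R\mid x\in\qri(\dom(f)),\ r>f(x)\}
\]
is convex. For $x\in\dom(f)$ and $0\le t<1$ it contains the point $(1-t)(\hat x,f(\hat x)+1)+t(x,f(x))$, so $(x,f(x))\in\overline C$.

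Write $\epi(g)=\{(y,s)\mid b_i(y,s)\le0,\ i=1,\ldots,m\}$ with $b_i$ continuous and affine. No $(x,r)\in C$ satisfies $b_i(Ax,p-r)\le0$ for all $i$, since this would give $f(x)+g(Ax)<r+(p-r)=p$. Lemma~\ref{key} therefore provides a combination of the $b_i$ with nonnegative coefficients, say
\[
b(y,s)=-\la y^*,y\ra-\gamma s-\alpha,
\]
such that $b(Ax,p-r)$ is nonnegative on $C$ and positive at some point of $C$. By construction and continuity,
\begin{equation}\label{two}
b\le0\ \text{ on }\epi(g),\qquad b\big(Ax,p-f(x)\big)\ge0\ \text{ for all }x\in\dom(f).
\end{equation}

Letting $s\to\infty$ in $b(A\hat x,s)\le0$ shows that $\gamma\ge0$. If $\gamma=0$, then $x\mapsto-\la y^*,Ax\ra-\alpha$ is nonnegative on $\dom(f)$, positive somewhere on it, and nonpositive at $\hat x$. This contradicts Proposition~\ref{qri}(b). We can thus rescale $b$ so that $\gamma=1$. Then \eqref{two} says that $g^*(-y^*)\le\alpha$ and $f^*(A^*y^*)\le-p-\alpha$. Adding these inequalities finishes the proof.
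\end{proof}

\begin{Corollary}[sum and chain rules]\label{calc}
Under the assumptions of Theorem~\ref{dual}, for all $x^*\in X^*$ and $\ox\in\dom(f+g\circ A)$ we have
\begin{align}
(f+g\circ A)^*(x^*)&=\min_{y^*\in Y^*}\big\{f^*(x^*-A^*y^*)+g^*(y^*)\big\},\label{conj}\\
\partial(f+g\circ A)(\ox)&=\partial f(\ox)+A^*\partial g(A\ox).\label{sub}
\end{align}
\end{Corollary}

\begin{proof}
For \eqref{conj}, apply Theorem~\ref{dual} to $f-x^*$ and change the sign of $y^*$. If $x^*\in\partial(f+g\circ A)(\ox)$ and $y^*$ attains the minimum in \eqref{conj}, then
\begin{multline*}
\big[f(\ox)+f^*(x^*-A^*y^*)-\la x^*-A^*y^*,\ox\ra\big]\\
+\big[g(A\ox)+g^*(y^*)-\la y^*,A\ox\ra\big]=0.
\end{multline*}
Both brackets are nonnegative by \eqref{young}, so both vanish. Hence $x^*-A^*y^*\in\partial f(\ox)$ and $y^*\in\partial g(A\ox)$, which gives ``$\subset$'' in \eqref{sub}. Adding the two subgradient inequalities gives ``$\supset$''.
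\end{proof}

When $A$ is the identity, these are the sum rules of \cite[Corollary~5.3 and Theorem~6.3]{cmns}. When $f=0$, they are the chain rules of \cite[Corollary~5.9 and Theorem~6.5]{cmns}. We close with \cite[Theorems~4.1 and~6.1]{cmns}, the first of which yields the coderivative calculus of that paper. Denote the support function of $\Omega$ by $\sigma_\Omega(x^*):=\sup_{x\in\Omega}\la x^*,x\ra$ and its normal cone at $\ox\in\Omega$ by $N(\ox;\Omega):=\{x^*\in X^*\mid\sigma_\Omega(x^*)=\la x^*,\ox\ra\}$.

\begin{Corollary}[intersection rules]
Let $P\subset X$ be a polyhedron and $\Omega\subset X$ a convex set with $P\cap\qri(\Omega)\ne\emptyset$. Then for all $x^*\in X^*$ and $\ox\in P\cap\Omega$ we have
\begin{align*}
\sigma_{P\cap\Omega}(x^*)&=\min_{y^*\in X^*}\big\{\sigma_P(y^*)+\sigma_\Omega(x^*-y^*)\big\},\\
N(\ox;P\cap\Omega)&=N(\ox;P)+N(\ox;\Omega).
\end{align*}
\end{Corollary}

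\begin{proof}
In Corollary~\ref{calc}, let $A$ be the identity, and let $f$ and $g$ equal $0$ on $\Omega$ and $P$, respectively, and $\infty$ elsewhere. Then $\epi(g)=P\times[0,\infty)$ is a polyhedron. The conjugates of $f$ and $g$ are the support functions of the two sets, and their subdifferentials are the normal cones.
\end{proof}

\end{document}
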